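\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\hm}{\widehat\mu}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\eff}{\mathcal{E}}

\begin{document}

\title{\textbf{Degrees of Freedom of Wald-type Tests based on Minimum Density Power Divergence Estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a small tuning parameter $\beta>0$, the density power divergence Wald-type test for a normal mean with unknown variance has almost the local power of Student's test. We show that this closeness does not extend to small significance levels. Whichever root of the estimating equations is used, the signed statistic has the null tail of a $t$-distribution with $nb+O(1)$ degrees of freedom, where $b=\beta/(1+\beta)^{3/2}<0.385$. For consistent roots the Bahadur efficiency tends to $b$ at distant alternatives. Both facts follow from matching upper and lower tail bounds, uniform over large sample sizes and thresholds, for a class of location-scale estimating equations. Changing the weight function in the normal score equations cannot raise $b$ above $\sqrt{2/(\pi e)}$, and a sharp inequality forces $b$ to zero as the Pitman efficiency tends to one. A change of divergence, on the other hand, keeps the local power and attains the largest number of degrees of freedom compatible with the number of outliers that the estimator resists.
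\end{abstract}

\section{Introduction}

\citet{BMMP} built a family of Wald-type tests on the minimum density power divergence estimator (MDPDE) of \citet{BHHJ}. For the hypothesis $\mu=0$ in the $N(\mu,\sigma^2)$ model their statistic is
\begin{equation}
W_n=n\,\eff(\beta)\,\frac{\hm_\beta^2}{\hs_\beta^2},\qquad
\eff(\beta)=\frac{(1+2\beta)^{3/2}}{(1+\beta)^3}. \label{wald}
\end{equation}
Its null limit is $\chi^2_1$, and $\eff(\beta)$ is its Pitman efficiency, which is $0.988$ at $\beta=0.1$. In small samples they refer the signed square root of $W_n$ to the $t$-distribution with $n-1$ degrees of freedom. All this suggests that for small $\beta$ the test is nearly interchangeable with Student's test on pure data.

Here we determine how far that conclusion extends to small significance levels. The answer depends on
\begin{equation}
b(\beta)=\frac{\beta}{(1+\beta)^{3/2}}\le \frac{2}{\sqrt{27}}<0.385 . \label{bbeta}
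\end{equation}
In its far tail the statistic behaves as if the sample had $nb(\beta)$ observations, and its Bahadur efficiency tends to $b(\beta)$ as the alternative recedes. At $\beta=0.1$ this limit is $0.087$, and it decreases to zero with $\beta$.

The number (\ref{bbeta}) was found by \citet{BHHJ} as the breakdown point of the MDPDE under point contamination of a normal distribution. That breakdown and tail behavior are related is known from \citet{J81} and \citet{HJKP}, who treat estimators of location and regression. The idea of reading the tail of a studentized statistic from samples with nearly equal coordinates is classical; see \citet{Hot}. Bahadur slopes of studentized robust score tests were obtained by \citet{HS}. The later theory of the divergence methods covers influence functions \citep{GMMP}, breakdown points \citep{RSGB}, and the optimal exchange between variance and breakdown \citep{RBGB}. To our knowledge it contains no result on the null tail or the Bahadur efficiency of (\ref{wald}).

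The breakdown calculation does not answer our question. It shows that a tight cluster of observations attracts the \emph{global} minimizer. But the chi-square limit holds for any consistent sequence of roots, and a user may discard a root with a collapsed scale in favor of another. Our main step is to construct samples on which \emph{every} root collapses, and whose probability is close to that of the cluster alone. The resulting bound holds for all rules of choosing a root.

We then ask what can be gained by modifying the test. Within weighted score equations, high Pitman efficiency forces low Bahadur efficiency at distant alternatives. The larger family of divergences of \citet{JHHB} and \citet{RBGB} escapes this conflict, and some of its members attain an upper bound that applies to all resistant estimators.

Section \ref{sec:setup} gives the set up. The tail bound is in Section \ref{sec:main}, and results for a fixed sample size are in Section \ref{sec:fixed}. Section \ref{sec:improve} treats the two modifications, and Section \ref{sec:tuning} treats data driven choices of $\beta$. Section \ref{sec:conc} concludes. All proofs are collected in the Appendix.

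\section{Set up and Existing Concepts}\label{sec:setup}

Let $X_1,\dots,X_n$ be a random sample modeled by $g_{\mu,\sigma}(x)=\sigma^{-1}g((x-\mu)/\sigma)$, where $g$ is a smooth, positive, log-concave density with mode zero. We test $H_0:\mu=0$ with $\sigma$ unknown. For $\beta>0$ and $\phi>0$ consider the criterion
\begin{equation}
\Big(\int g_{\mu,\sigma}^{1+\beta}\Big)^{\phi}-\Big(1+\frac1\beta\Big)\Big(\frac1n\sum_{i=1}^n g_{\mu,\sigma}^\beta(X_i)\Big)^{\phi}. \label{crit}
\end{equation}
Its minimizer for $\phi=1$ is the MDPDE. The family is due to \citet{JHHB}, and \citet{RBGB} show that its extension to general $\phi$ contains the solutions of their variance--breakdown problem. No member requires density estimation. Put
\begin{equation}
u=-\frac{g'}{g},\qquad w=\Big(\frac{g}{g(0)}\Big)^{\beta},\qquad
b=\Big(\frac{\beta}{1+\beta}\Big)^{1/\phi}\int wg . \label{uwb}
\end{equation}
We write $\psi(z)=u(z)w(z)$, $v(z)=z\psi(z)$ and
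\[
z_i=\frac{X_i-\mu}{\sigma},\qquad \bar w=\frac1n\sum_{i=1}^n w(z_i),\qquad \bar v=\frac1n\sum_{i=1}^n v(z_i).
\]
Then (\ref{crit}) is a positive multiple of
\begin{equation}
H(\mu,\sigma)=\sigma^{-\beta\phi}\,(b^\phi-\bar w^\phi). \label{H}
\end{equation}
Since $w'=-\beta\psi$, the estimating equations are
\begin{equation}
\sum_{i=1}^n\psi(z_i)=0,\qquad \bar v=\bar w\,\big\{1-(b/\bar w)^\phi\big\}. \label{ee}
\end{equation}

We study (\ref{ee}) for any $b\in(0,1)$, any $\phi>0$, and functions $u$ and $w$ which need not come from (\ref{uwb}). The following conditions are assumed throughout.
\begin{enumerate}
\item[(C1)] The function $u$ is nondecreasing and continuously differentiable, with $u(0)=0$ and $u'(0)>0$.
\item[(C2)] We have $0\le w\le1$, and $1-w(z)=O(z^2)$ as $z\to0$. The functions $w$, $\psi$ and $v$ are Lipschitz, and they are $O(1/|z|)$ as $|z|\to\infty$.
\item[(C3)] Under the null probability $P_0$ the observations have density $\sigma_0^{-1}f(x/\sigma_0)$, where $f$ is positive and continuous and $\sup_x|x|f(x)<\infty$.
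\end{enumerate}
These conditions hold for (\ref{uwb}), with $f=g$, in the normal, logistic and log-Weibull models. In the normal model
\begin{equation}
u(z)=z,\qquad w(z)=e^{-\beta z^2/2},\qquad b=\frac{1}{\sqrt{1+\beta}}\Big(\frac{\beta}{1+\beta}\Big)^{1/\phi}, \label{normal}
\end{equation}
and $\phi=1$ gives (\ref{bbeta}).

We always take $nb>1$. A solution of (\ref{ee}) then exists almost surely, by Lemma \ref{lem:root} in the Appendix. When $nb<1$ the criterion (\ref{H}) is unbounded below, as one sees by taking $\mu=X_1$ and $\sigma\to0$.

\begin{definition}
A \emph{root} is a pair $(\mu,\sigma)$ with $\sigma>0$ and $\bar w>0$ that solves (\ref{ee}). A \emph{root selection} is any statistic $(\hm,\hs)$ that is almost surely a root. For any estimator $(\hm,\hs)$ with $\hs>0$ we put $T_n=\hm/\hs$.
\end{definition}

With the covariance matrix evaluated at the fitted model, as in (\ref{wald}), the Wald-type statistic is a constant multiple of $nT_n^2$.

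\begin{definition}
Fix $n$. The statistic $T_n$ has \emph{at least} $\nu$ degrees of freedom if $\limsup_{t\to\infty}t^\nu P_0(|T_n|>t)<\infty$. It has \emph{at most} $\nu$ degrees of freedom if $\liminf_{t\to\infty}t^\nu P_0(|T_n|>t)>0$. It has \emph{exactly} $\nu$ if both hold.
\end{definition}

In this sense Student's statistic has exactly $n-1$ degrees of freedom under normality.

\section{The Null Tail for an Arbitrary Root}\label{sec:main}

The following theorem is our main result.

\begin{theorem}\label{th:main}
There are constants $C$, $n_0$ and $t_0$, depending only on $u,w,b,\phi$ and $f$, such that for all $n\ge n_0$, $t\ge t_0$ and $\sigma_0>0$, and for every root selection,
\begin{equation}
\Big|-\log P_0(|T_n|>t)-nb\Big(\log t+\frac12\log\log t\Big)\Big|\le C\,(n+\log t). \label{main}
\end{equation}
The same holds with $P_0(T_n>t)$ in place of $P_0(|T_n|>t)$.
\end{theorem}

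\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
The lower bound on the probability uses samples with two parts. Slightly more than $nb$ observations form a cluster of width of order $1/(t\sqrt{\log t})$. The others approach the cluster along a power law, so that a fraction $r^a$ of them lie within distance $r$ of it, for a small fixed $a$. At every scale above $1/t$, too few observations then lie at a distance comparable to that scale for the second equation in (\ref{ee}) to hold. This arrangement of the other observations costs only a factor $e^{-O(n)}$, whatever the value of $t$.
\end{remark}

Letting $t\to\infty$ in (\ref{main}) shows that every root selection has $nb+O(1)$ degrees of freedom. Letting $n\to\infty$ gives the behavior at fixed alternatives. Define the exact $p$-value by
\[
p_n=G_n(|T_n|),\qquad G_n(t)=\sup_{\sigma_0>0}P_0(|T_n|\ge t).
\]

\begin{theorem}\label{th:bahadur}
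Let $f$ be the standard normal density. There are constants $C$ and $\delta_0$, depending only on $u,w,b$ and $\phi$, with the following property. Suppose that the data are $N(\delta\sigma,\sigma^2)$ with $\delta\ge\delta_0$, and that the root selection is consistent. Then, with probability tending to one,
\[
\Big|-\frac2n\log p_n-2b\log\delta-b\log\log\delta\Big|\le C .
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

For Student's test $-2n^{-1}\log p_n$ converges to the optimal slope $\log(1+\delta^2)$; see \citet{Bah}. Hence the upper and lower Bahadur efficiencies of the Wald-type test both tend to $b$ as $\delta\to\infty$. Since $p_n$ is exact, a better calibration of the statistic cannot remove this loss.

\begin{example}
For the statistic (\ref{wald}) the two efficiencies are as follows.
\begin{center}
\begin{tabular}{lccccc}
\hline
$\beta$ & 0.1 & 0.2 & 0.5 & 1 & 2\\
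Pitman efficiency $\eff(\beta)$ & 0.988 & 0.959 & 0.838 & 0.650 & 0.414\\
Limiting Bahadur efficiency $b(\beta)$ & 0.087 & 0.152 & 0.272 & 0.354 & 0.385\\
\hline
\end{tabular}
\end{center}
The function $b(\beta)$ is largest at $\beta=2$. It tends to zero as $\beta\downarrow0$, although the test at $\beta=0$ is equivalent to Student's test.
\end{example}

\section{The Case of a Fixed Sample Size}\label{sec:fixed}

For the minimum divergence estimator itself the degrees of freedom can be found exactly.

\begin{theorem}\label{th:exact}
Let $nb>1$. For every root selection, $T_n$ has at least $\lfloor nb\rfloor$ degrees of freedom. If $u$, $w$ and $b$ are given by (\ref{uwb}), then (\ref{crit}) almost surely has a global minimizer, and for this estimator $T_n$ has exactly $\lfloor nb\rfloor$ degrees of freedom.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Theorem \ref{th:main} shows that another root can add only a bounded number of degrees of freedom. For the statistic (\ref{wald}) we can make the bound explicit, so that it applies to small samples.

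\begin{theorem}\label{th:explicit}
Consider (\ref{normal}) with $\phi=1$ and $nb>1$. Let $k$ be a positive integer with $k<n$ and
\begin{equation}
k-\frac{(2+\beta)e^{\beta-1}}{2\beta k}>nb+\frac2\beta\,e^{-1-\beta/2}. \label{kcond}
\end{equation}
Then there is $c>0$ such that $P_0(T_n>t)\ge c\,t^{-(k-1)}$ for all $t\ge1$ and every root selection. In particular, $T_n$ has at most $k-1$ degrees of freedom.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{example}
\citet{BMMP} apply one sided tests with $\beta=0.15$ and $\beta=0.30$ to the Telephone-Fault data and to Darwin's data. For these sample sizes Theorems \ref{th:exact} and \ref{th:explicit} give the following degrees of freedom.
\begin{center}
\begin{tabular}{lccccc}
\hline
Data & $n$ & $\beta$ & Reference $t$ & Global minimizer & Any root\\
\hline
Telephone-Fault & 14 & 0.15 & 13 & 1 & at most 6\\
Telephone-Fault & 14 & 0.30 & 13 & 2 & at most 5\\
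Darwin & 15 & 0.15 & 14 & 1 & at most 6\\
Darwin & 15 & 0.30 & 14 & 3 & at most 5\\
\hline
\end{tabular}
\end{center}
In each case, and for every root selection, the ratio of the true level of the $t$-calibrated test to its nominal level $\alpha$ tends to infinity as $\alpha\to0$. The table describes the far tail. It does not measure the error in the particular $p$-values reported for these data.
\end{example}

\section{The Scope for Improvement}\label{sec:improve}

In this section the model and the data are normal, and $Z$ denotes a standard normal variable.

\subsection{Other Weight Functions}

The MDPDE multiplies the score by a weight and subtracts the expectation of the product. The same construction works with other weights, as in \citet{FS}. For an even $w$ it gives
\begin{equation}
\sum_{i=1}^n z_iw(z_i)=0,\qquad \frac1n\sum_{i=1}^n(1-z_i^2)w(z_i)=b,\qquad b=E\{(1-Z^2)w(Z)\}. \label{weights}
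\end{equation}
These are the equations (\ref{ee}) with $u(z)=z$ and $\phi=1$. Hence Theorems \ref{th:main} and \ref{th:bahadur} apply whenever (C2) holds and $b>0$. The Pitman efficiency of the test is that of the location M-estimator,
\[
\eff=\frac{[E\{Z^2w(Z)\}]^2}{E\{Z^2w^2(Z)\}}.
\]

\begin{theorem}\label{th:weights}
For every even $w$ that satisfies (C2) and has $b>0$ in (\ref{weights}),
\[
b\le\sqrt{\frac{2}{\pi e}}=0.4839\ldots
\qquad\text{and}\qquad
b^3\le\frac{16}{9\pi}\,\frac{1-\eff}{\eff}.
\]
Neither constant can be lowered, even among smooth weights that are nonincreasing in $|z|$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Thus no weight in this class gives a limiting Bahadur efficiency of one half, and a Pitman efficiency of $0.99$ limits it to less than $0.18$. The result is similar in spirit to the bound of \citet{Hos} on the efficiency of S-estimators with a given breakdown point.

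\subsection{Other Divergences}

Some loss of degrees of freedom is unavoidable when $T_n$ is built from a resistant estimator.

\begin{definition}
Let $0\le m\le n-2$. An estimator $(\hm,\hs)$ \emph{resists $m$ outliers} if there is a constant $K$, which may depend on $n$, such that $\hs\le KL$ and $|\hm-x|\le KL$ for every sample without ties that has $n-m$ observations in an interval $[x,x+L]$.
\end{definition}

Part (i) of the next theorem is an elementary counterpart of the relation between breakdown and tails in \citet{HJKP}. Parts (ii) and (iii) show that it is attained with no change in local power.

\begin{theorem}\label{th:frontier}
\begin{enumerate}
\item[(i)] If an estimator resists $m$ outliers, then $T_n$ has at most $n-1-m$ degrees of freedom.
\item[(ii)] Let $0<\beta<3$, $1/2\le b<(1+\beta)^{-1/2}$ and $n\ge3$, and put
\[
\phi=\frac{\log(1+1/\beta)}{-\log\big(b\sqrt{1+\beta}\big)} .
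\]
The global minimizer of (\ref{crit}) resists $m=n-1-\lfloor nb\rfloor$ outliers, and $T_n$ has exactly $n-1-m$ degrees of freedom.
\item[(iii)] The estimator in (ii) is consistent. The statistic $n\eff(\beta)T_n^2$ computed from it differs from (\ref{wald}) by $o_p(1)$ under the null hypothesis and under contiguous alternatives.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

By Theorem \ref{th:bahadur}, the limiting Bahadur efficiency can therefore be raised from $b(\beta)$ to any value in $[1/2,(1+\beta)^{-1/2})$, while the Pitman efficiency stays at $\eff(\beta)$.

\begin{example}
Take $n=14$ and $\beta=0.15$. The global MDPDE gives one degree of freedom. It also fails to resist two outliers: if two observations merge at a remote point, Lemma \ref{lem:min} gives $\hs\to0$, and by Lemma \ref{lem:root} the estimate $\hm$ follows them. The choice $b=1/2$, for which $\phi\approx3.27$, gives seven degrees of freedom and resists six outliers. The choice $b=0.9$ gives twelve degrees of freedom and resists one outlier.
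\end{example}

\section{On the Data Driven Choice of $\beta$}\label{sec:tuning}

\citet{BMMP} recommend choosing $\beta$ by the method of \citet{WJ}, with pilot value $\beta_P=0.5$. Write $\widehat{\boldsymbol\theta}_\beta=(\hm_\beta,\hs_\beta)^T$. When the covariance matrix is evaluated at the fitted normal model, this method minimizes
\begin{equation}
\|\widehat{\boldsymbol\theta}_\beta-\widehat{\boldsymbol\theta}_{\beta_P}\|^2+\tau(\beta)\,\hs_\beta^2/n, \label{wj}
\end{equation}
where $\tau(\beta)$ is the trace of the asymptotic covariance matrix of the MDPDE at $N(0,1)$. Such tuning does not restore the lost degrees of freedom.

\begin{theorem}\label{th:tuning}
Consider (\ref{normal}) with $\phi=1$. Let $T_n$ be computed from any root for a data dependent value $\widehat\beta$.
\begin{enumerate}
\item[(i)] Suppose that $\widehat\beta$ lies in a fixed compact subset of $(0,\infty)$, and let $b^*$ be the maximum of $b(\beta)$ on that set. Then there are $C$, $n_0$ and $t_0$ such that, for $n\ge n_0$ and $t\ge t_0$,
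\[
-\log P_0(T_n>t)\le nb^*\Big(\log t+\frac12\log\log t\Big)+C(n+\log t).
\]
\item[(ii)] Suppose that $\widehat\beta$ minimizes (\ref{wj}) over a set that contains $\beta_P>0$ and may contain $0$. Then (\ref{main}) holds with $b=b(\beta_P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

With the recommended pilot, the rule (\ref{wj}) thus leads to $nb(0.5)+O(1)$ degrees of freedom, where $b(0.5)\approx0.272$.

\section{Concluding Remarks}\label{sec:conc}

The Wald-type test for a normal mean retains only the fraction $\beta/(1+\beta)^{3/2}$ of Student's degrees of freedom, up to a bounded term, and no choice of root changes this fraction. Other weights help only to the extent allowed by Theorem \ref{th:weights}. Raising the exponent $\phi$ removes all of the loss that is not forced by resistance to outliers, and it leaves the form of the statistic and its chi-square limit unchanged.

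These results concern small levels and large standardized effects. The approach to the limiting efficiency is only logarithmic in $\delta$, so they do not conflict with good performance at conventional levels. We have not treated empirical sandwich covariance estimates, or the limiting case $\phi=0$, in which $b=0$.

\begin{thebibliography}{99}

\bibitem[Bahadur(1971)]{Bah}
R. R. Bahadur. \emph{Some Limit Theorems in Statistics}. SIAM, Philadelphia, 1971.

\bibitem[Basu et~al.(1998)]{BHHJ}
A. Basu, I. R. Harris, N. L. Hjort, and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85:549--559, 1998.

\bibitem[Basu et~al.(2016)]{BMMP}
A. Basu, A. Mandal, N. Martin, and L. Pardo. Generalized Wald-type tests based on minimum density power divergence estimators. \emph{Statistics}, 50:1--26, 2016. arXiv:1403.7616.

\bibitem[Field and Smith(1994)]{FS}
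C. Field and B. Smith. Robust estimation: a weighted maximum likelihood approach. \emph{Int. Statist. Rev.}, 62:405--424, 1994.

\bibitem[Ghosh et~al.(2016)]{GMMP}
A. Ghosh, A. Mandal, N. Martin, and L. Pardo. Influence analysis of robust Wald-type tests. \emph{J. Multivariate Anal.}, 147:102--126, 2016.

\bibitem[He et~al.(1990)]{HJKP}
X. He, J. Jure\v{c}kov\'a, R. Koenker, and S. Portnoy. Tail behavior of regression estimators and their breakdown points. \emph{Econometrica}, 58:1195--1214, 1990.

\bibitem[He and Shao(1996)]{HS}
X. He and Q.-M. Shao. Bahadur efficiency and robustness of studentized score tests. \emph{Ann. Inst. Statist. Math.}, 48:295--314, 1996.

\bibitem[H\"ossjer(1992)]{Hos}
O. H\"ossjer. On the optimality of S-estimators. \emph{Statist. Probab. Lett.}, 14:413--419, 1992.

\bibitem[Hotelling(1961)]{Hot}
H. Hotelling. The behavior of some standard statistical tests under nonstandard conditions. In \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, volume 1, pages 319--359, 1961.

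\bibitem[Jones et~al.(2001)]{JHHB}
M. C. Jones, N. L. Hjort, I. R. Harris, and A. Basu. A comparison of related density-based minimum divergence estimators. \emph{Biometrika}, 88:865--873, 2001.

\bibitem[Jure\v{c}kov\'a(1981)]{J81}
J. Jure\v{c}kov\'a. Tail-behavior of location estimators. \emph{Ann. Statist.}, 9:578--585, 1981.

\bibitem[Kulpa(1997)]{Kul}
W. Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}, 104:545--550, 1997.

\bibitem[Roy et~al.(2023)]{RSGB}
S. Roy, A. Sarkar, A. Ghosh, and A. Basu. Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466, 2023.

\bibitem[Roy et~al.(2026)]{RBGB}
S. Roy, S. Basu, A. Ghosh, and A. Basu. Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343, 2026.

\bibitem[van~der Vaart(1998)]{vdV}
A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

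\bibitem[Warwick and Jones(2005)]{WJ}
J. Warwick and M. C. Jones. Choosing a robustness tuning parameter. \emph{J. Stat. Comput. Simul.}, 75:581--588, 2005.

\end{thebibliography}

\section*{Appendix}

The set of roots is equivariant under a change of scale, so we take $\sigma_0=1$. The letters $c$ and $C$ denote positive constants that may change from line to line. Up to the end of the proof of Theorem \ref{th:bahadur} they depend only on $u,w,b,\phi$ and $f$. Put $\kappa=\max(\phi,1/\phi)$.

\begin{lemma}\label{lem:root}
Let $nb>1$ and let the sample have no ties. Then a root exists. Every root satisfies $\bar w\ge b$ and
\begin{equation}
\kappa^{-1}(\bar w-b)\le\bar v\le\kappa(\bar w-b). \label{sandwich}
\end{equation}
Moreover, there is a constant $R\ge1$ such that every root has a set of indices $S$ with
\begin{equation}
|S|>nb,\qquad \max_{i\in S}|z_i|\le R,\qquad \sum_{i\in S}z_i^2\le C(|S|-nb). \label{S}
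\end{equation}
\end{lemma}

\begin{proof}
Since $v\ge0$, the second equation in (\ref{ee}) gives $\bar w\ge b$. Then (\ref{sandwich}) follows from $\kappa^{-1}(1-x)\le1-x^\phi\le\kappa(1-x)$ for $0\le x\le1$.

The upper bound in (\ref{sandwich}) can be written as
\[
\sum_{i=1}^n w(z_i)\{1-z_iu(z_i)/\kappa\}\ge nb .
\]
Let $S=\{i:z_iu(z_i)<\kappa\}$. The terms outside $S$ are nonpositive and $w\le1$, so
\[
\sum_{i\in S}z_iu(z_i)\le\kappa(|S|-nb).
\]
By (C1), $zu(z)\ge c\min(z^2,|z|)$. Hence $|z_i|\le R$ on $S$ for a constant $R\ge 1$, and the last inequality in (\ref{S}) follows. If $|S|=nb$, then $z_i=0$ for at least two indices, which is a tie. So $|S|>nb$.

For existence, put $\Gamma(x)=x\{1-(b/x)^\phi\}$ for $x\ge b$ and $\Gamma(x)=x-b$ for $x<b$. Consider the continuous functions $F_1=\sum\psi(z_i)$ and $F_2=\bar v-\Gamma(\bar w)$ on the rectangle $[\min X_i,\max X_i]\times[\sigma_1,\sigma_2]$. We have $F_1\ge0$ on its left side and $F_1\le0$ on its right side. As $\sigma\to0$ we have $\sup_\mu\bar w\le1/n+o(1)<b$, so $F_2>0$ at a small $\sigma_1$. As $\sigma\to\infty$ we have $F_2\to-\Gamma(1)<0$, uniformly over this range of $\mu$. By the Poincar\'e--Miranda theorem \citep{Kul}, two continuous functions with these signs on the sides of a rectangle have a common zero. At that zero $\Gamma(\bar w)=\bar v\ge0$, so $\bar w\ge b$ and the zero is a root.
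\end{proof}

\begin{lemma}\label{lem:cluster}
For $k\ge2$ and $\eta>0$,
\[
P_0\Big(\max_{i\le k}|X_i-X_1|\le\tfrac12|X_1|,\ \ \sum_{i\le k}(X_i-X_1)^2\le k\eta^2X_1^2\Big)\le(C\eta)^{k-1}.
\]
\end{lemma}

\begin{proof}
Given $X_1=x$, the vector $(X_2,\dots,X_k)$ must lie in a ball of radius $\sqrt k\,\eta|x|$. A ball of radius $r$ in $\mathbb R^{k-1}$ has volume at most $\{2\pi e\,r^2/(k-1)\}^{(k-1)/2}$, so this ball has volume at most $(C\eta|x|)^{k-1}$. Each coordinate has absolute value at least $|x|/2$, so by (C3) the joint density on the event is at most $(C/|x|)^{k-1}$.
\end{proof}

The next lemma gives the samples on which all roots collapse.

\begin{lemma}\label{lem:collapse}
There are positive constants $a\le1/2$, $\varepsilon\le1$, $A$ and $n_1$ with the following property. Let $n\ge n_1$ and $d>0$, and let $k<n$ be an integer with $h=k-nb\ge A$. Put $\ell=n-k$ and $r_j=(j/\ell)^{1/a}$. Let $X_i=1+y_i$ be a sample without ties such that $0\le y_i\le d$ for $i\le k$, and such that each interval $(r_{j-1},r_j]$, $1\le j\le\ell$, contains exactly one $y_i$ with $i>k$. Then every root has
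\[
\sigma<\frac d\varepsilon\sqrt{\frac nh}.
\]
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ do not depend on $a$, $\varepsilon$, $A$ or $n_1$. Suppose that a root has $d/\sigma\le\varepsilon\sqrt{h/n}$. In particular $d/\sigma\le1$. Put $\zeta=(1-\mu)/\sigma$, so that $z_i=\zeta+y_i/\sigma$. The counting function $N(r)=\#\{i>k:y_i\le r\}$ satisfies
\begin{equation}
|N(r)-\ell\min(r,1)^a|\le1. \label{count}
\end{equation}
Write $N=N(\sigma)$ and
\[
D=\sum_{i>k}\min(y_i/\sigma,\ \sigma/y_i).
\]
The function $r\mapsto\min(r/\sigma,\sigma/r)$ vanishes at $0$ and at $\infty$ and has total variation $2$. Integration by parts and (\ref{count}) therefore give
\begin{equation}
D\le2+\ell\int_0^1\min\Big(\frac r\sigma,\frac\sigma r\Big)ar^{a-1}dr
\le2+3a\ell\min(\sigma,1)^a\le4+3aN. \label{D}
\end{equation}

\emph{Step 1: $|\zeta|\le3R$.} Let $S$ be as in (\ref{S}). If $\zeta>3R$, then $S$ is empty, which is impossible. Suppose that $\zeta<-3R$. For $i\in S$ we have
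\[
1<|\zeta|-R\le y_i/\sigma\le|\zeta|+R\le2(|\zeta|-R).
\]
So all indices in $S$ exceed $k$, and their values $y_i$ lie in one interval $[r,2r]$. By (\ref{count}), $|S|\le\ell(1-2^{-a})+2\le an+2$. This contradicts $|S|>nb$ if $a\le b/2$ and $n_1\ge4/b$.

\emph{Step 2: $\zeta$ is small.} Let $G$ be one of $w$, $\psi$ and $v$. By the Lipschitz property,
\begin{equation}
|G(z_i)-G(\zeta)|\le Cy_i/\sigma\quad\text{for all }i. \label{near}
\end{equation}
Also $(1+|z|)|G(z)|$ is bounded, and $y_i/\sigma\le|z_i|+3R$ by Step 1. Hence
\begin{equation}
|G(z_i)|\le C\sigma/y_i\quad\text{for }i>k. \label{far}
\end{equation}
Apply (\ref{near}) to the first $k$ indices and to the $N$ further indices with $y_i\le\sigma$, and apply (\ref{far}) to the rest. This gives
\begin{equation}
\Big|\sum_{i=1}^nG(z_i)-(k+N)G(\zeta)\Big|\le C\big(D+\varepsilon\sqrt{nh}\big). \label{approx}
\end{equation}
Take $G=w$. From $\bar w\ge b$ and (\ref{D}) we get $w(\zeta)\ge b-C(4/n+3a+\varepsilon)$. So $w(\zeta)\ge b/2$ if $a$ and $\varepsilon$ are small and $n_1$ is large. By (C1) and Step 1 it follows that $|\psi(\zeta)|\ge c|\zeta|$.

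Now take $G=\psi$ in (\ref{approx}), and use $\sum\psi(z_i)=0$ and $k\ge nb$. We get $n|\zeta|\le C(D+\varepsilon\sqrt{nh})$. Since $D\le n$,
\begin{equation}
n\zeta^2\le C(D+\varepsilon^2h). \label{zeta}
\end{equation}

\emph{Step 3: the scale equation fails.} Put $\rho=1-w+\kappa v$. The lower bound in (\ref{sandwich}) says that $\sum\rho(z_i)\ge n-nb$. By (C2) and $\psi(0)=0$ we have $\rho(z)\le Cz^2$ for all $z$. Together with (\ref{near}) and (\ref{far}) this gives
\[
\rho(z_i)\le
\begin{cases}
C(\zeta^2+\varepsilon^2h/n), & i\le k,\\
C(\zeta^2+y_i/\sigma), & i>k,\ y_i\le\sigma,\\
1+C\sigma/y_i, & i>k,\ y_i>\sigma .
\end{cases}
\]
Summing and using (\ref{zeta}), we obtain $n-nb\le n-k-N+C(D+\varepsilon^2h)$. By (\ref{D}),
\[
h+N\le C(4+3aN+\varepsilon^2h).
\]
Choose the constants so that also $3aC\le1$, $C\varepsilon^2\le1/2$ and $A>8C$. Then $h\le8C<A$, a contradiction.
\end{proof}

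\noindent\textbf{Proof of Theorem \ref{th:main}:}
It suffices to bound $P_0(|T_n|>t)$ from above and $P_0(T_n>t)$ from below. Let $t\ge\max(5R,e)$.

Suppose that some root has $|\mu|>t\sigma$. Take $S$ as in (\ref{S}), put $k=|S|$, and let $j\in S$ minimize $|z_j|$. Then $|X_j|\ge(t-R)\sigma\ge\frac45t\sigma\ge4R\sigma$. Hence $|X_i-X_j|\le|X_j|/2$ for $i\in S$, and
\[
\sum_{i\in S}(X_i-X_j)^2\le4\sigma^2\sum_{i\in S}z_i^2\le C(k-nb)X_j^2/t^2 .
\]
Apply Lemma \ref{lem:cluster}, note that $k>nb$, and sum over the choices of $S$ and $j$. This yields
\begin{equation}
P_0(|T_n|>t)\le\sum_{nb<k\le n}k\binom nk\Big(\frac Ct\sqrt{\frac{k-nb}{n}}\Big)^{k-1}. \label{union}
\end{equation}
Put $x=(k-nb)/n\in(0,1)$ and $p=(nb-1)/2$. Then
\[
\Big(\frac{\sqrt x}{t}\Big)^{k-1}\le t^{1-nb}x^pe^{-nx\log t}
\le t^{1-nb}\Big(\frac{p}{en\log t}\Big)^p\le t^{1-nb}(\log t)^{-p}.
\]
Therefore $-\log P_0(|T_n|>t)\ge(nb-1)(\log t+\frac12\log\log t)-Cn$, which gives one side of (\ref{main}).

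For the other side, apply Lemma \ref{lem:collapse} with
\begin{equation}
k=\Big\lceil nb+\frac n{\log t}+A\Big\rceil,\qquad d=\frac{\varepsilon}{2Rt\sqrt{\log t}}. \label{kd}
\end{equation}
Here $k<n$ if $n_0$ and $t_0$ are large. Since $h/n\ge1/\log t$, every root on the samples of that lemma has $\sigma<1/(2Rt)$. All observations are at least $1$, so (\ref{S}) gives $\mu\ge1-R\sigma\ge1/2$. Thus every root has $\mu/\sigma>t$.

These samples lie in $[1,2]^n$, and $f\ge c$ on $[1,2]$. The last $\ell$ observations can be assigned to their intervals in $\ell!$ ways. Since $1/a\ge1$, we have $r_j-r_{j-1}\ge r_j/j$. Hence
\[
P_0(T_n>t)\ge c^nd^k\,\ell!\prod_{j=1}^\ell\frac{r_j}{j}
=c^nd^k\Big(\frac{\ell!}{\ell^\ell}\Big)^{1/a}\ge c^nd^ke^{-n/a}.
\]
It follows that
\begin{align*}
-\log P_0(T_n>t)&\le k\Big(\log t+\frac12\log\log t\Big)+Cn\\
&\le nb\Big(\log t+\frac12\log\log t\Big)+C(n+\log t).
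\end{align*}
This completes the proof. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:bahadur}:}
By consistency, $\delta-1<|T_n|<\delta+1$ with probability tending to one. On that event
\[
\sup_{\sigma_0}P_0(|T_n|>\delta+1)\le p_n\le\sup_{\sigma_0}P_0(|T_n|>\delta-1).
\]
Apply (\ref{main}) at $t=\delta\pm1$, divide by $n$, and let $n\to\infty$. Replacing $\delta\pm1$ by $\delta$ changes $\log t+\frac12\log\log t$ by a bounded amount. \hfill$\square$

\bigskip
In Lemma \ref{lem:min}, and in the proofs of the statements for a fixed sample size, constants may depend on $n$.

\begin{lemma}\label{lem:min}
Let $u$, $w$ and $b$ be given by (\ref{uwb}), let $nb>1$, and let the sample have no ties. Then $H$ has a global minimizer, and each global minimizer is a root. There is a constant $K$ such that each global minimizer has $\hs\le KL$ whenever more than $nb$ observations lie in an interval $[x,x+L]$.
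\end{lemma}

\begin{proof}
Let $k=\lfloor nb\rfloor+1$, and choose $\lambda$ so large that $(k/n)\min_{|z|\le1/\lambda}w(z)>b$. If $k$ observations lie in $[x,x+L]$, then $H(x,\lambda L)\le-cL^{-\beta\phi}$. Such an interval always exists, since $k\le n$.

Consider the nonempty set where $H\le-cL^{-\beta\phi}$. Since $H\ge-\sigma^{-\beta\phi}$, we have $\sigma\le KL$ on this set. We also have $\bar w>b>1/n$ there, which bounds $\sigma$ away from zero and bounds $|\mu|$. So the set is compact, and the minimum is attained in it at a stationary point of $H$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:exact}:}
The first assertion follows from (\ref{union}), which holds whenever $nb>1$. Existence of the minimizer is in Lemma \ref{lem:min}. Let $k=\lfloor nb\rfloor+1$ and $0<d\le1$. Consider the event that $X_1\in[1,2]$, that $X_2,\dots,X_k\in[X_1,X_1+d]$, and that all other observations lie in $[1,2]$. It has probability at least $cd^{k-1}$. On this event $\hs\le Kd$ by Lemma \ref{lem:min}, and $\hm\ge1-RKd$ by (\ref{S}). Taking $d=1/(3Kt)$ gives $P_0(T_n>t)\ge ct^{-(k-1)}$ for large $t$. \hfill$\square$

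\bigskip
\noindent\textbf{Proof of Theorem \ref{th:explicit}:}
Put $q(z)=(1-z^2)e^{-\beta z^2/2}$. The equations (\ref{ee}) become $\sum\psi(z_i)=0$ and $\sum q(z_i)=nb$. Both $\psi$ and $q$ extend continuously to $\mathbb R\cup\{\infty\}$ with value zero at $\infty$, and
\[
\psi^2\le\frac1{\beta e},\qquad -\frac2\beta e^{-1-\beta/2}\le q\le1 .
\]
For $\Lambda\ge4$ and $d>0$, consider samples $X_i=x+y_i$ with
\begin{equation}
0\le y_i\le d\quad(i\le k),\qquad \Lambda^{i-n}\le y_i\le2\Lambda^{i-n}\quad(i>k). \label{geom}
\end{equation}
We claim that there is a $\Lambda$ such that, for all $d$, every root of every such sample has $\sigma<\Lambda d$.

Otherwise there is a sequence $\Lambda\to\infty$, with corresponding values of $d$, samples and roots, for which $\sigma\ge\Lambda d$. Pass to a subsequence along which each $z_i$ converges in $\mathbb R\cup\{\infty\}$. Let $I$ be the set of indices with a finite limit. Since $\sum q(z_i)=nb>1$, we have $|I|\ge2$. Let $p=\max I$.

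If $p\le k$, then $z_1,\dots,z_k$ have a common finite limit, because $d/\sigma\to0$. If $p>k$, then (\ref{geom}) gives
\[
y_i/\sigma\le(1+2y_p/\sigma)/\Lambda\qquad\text{for all }i<p .
\]
For one such $i$ the difference $(y_p-y_i)/\sigma=z_p-z_i$ is bounded. So $y_p/\sigma$ is bounded, and hence $y_i/\sigma\to0$ for all $i<p$. In both cases there is a $j\ge k$ such that $z_1,\dots,z_j$ have a common finite limit $\zeta$, and $I$ contains at most one further index. The limiting equations are
\[
j\psi(\zeta)+\psi(z)=0,\qquad jq(\zeta)+q(z)=nb,
\]
for some $z\in\mathbb R\cup\{\infty\}$. The second gives $q(\zeta)>0$, that is, $|\zeta|<1$. The first then gives $\zeta^2\le e^\beta\psi^2(\zeta)\le e^{\beta-1}/(\beta j^2)$. Since $q(\zeta)\ge1-(1+\beta/2)\zeta^2$,
\[
nb\ge j-\frac{(2+\beta)e^{\beta-1}}{2\beta j}-\frac2\beta e^{-1-\beta/2}.
\]
The right side increases with $j$, so this contradicts (\ref{kcond}). The claim is proved.

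Fix such a $\Lambda$ and put $d=1/(2R\Lambda t)$. The event that $X_1\in[1,2]$ and that $y_i=X_i-X_1$ satisfy (\ref{geom}) has probability at least $cd^{k-1}$. On it every root has $\sigma<1/(2Rt)$ and $\mu\ge1-R\sigma\ge1/2$, so $T_n>t$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:weights}:}
Since $0\le w\le1$, we have $b\le E(1-Z^2)_+=\sqrt{2/(\pi e)}$.

For the second bound put $\eta=E\{Z^2w(Z)\}\in(0,1)$, $h=1-\eta$ and $q=w-\eta$. Then $q\le h$ and $E\{Z^2q(Z)\}=0$. Consequently
\[
b=Eq(Z),\qquad s:=E\{Z^2q^2(Z)\}=\eta^2\,\frac{1-\eff}{\eff}.
\]
For $r>0$, maximizing a quadratic over $q\le h$ gives
\[
q-\frac{z^2q^2}{2hr^2}\le
\begin{cases}
h-hz^2/(2r^2), & |z|\le r,\\
hr^2/(2z^2), & |z|>r .
\end{cases}
\]
The right side is nonnegative and has Lebesgue integral $8hr/3$. The normal density is at most $(2\pi)^{-1/2}$, so
\[
b\le\frac{8hr}{3\sqrt{2\pi}}+\frac{s}{2hr^2}.
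\]
The choice $r^3=3\sqrt{2\pi}\,s/(8h^2)$ gives $b^3\le12hs/\pi$. The bound now follows from $(1-\eta)\eta^2\le4/27$.

The first bound is an equality for the indicator function of $[-1,1]$. For the second take
\[
w_r(z)=\tfrac23+\tfrac13\min(1,r^2/z^2).
\]
As $r\to0$, the substitution $z=ry$ gives
\[
E\min\Big(1,\frac{r^2}{Z^2}\Big)\sim\frac{4r}{\sqrt{2\pi}},\qquad
E\Big\{Z^2\min\Big(1,\frac{r^4}{Z^4}\Big)\Big\}\sim\frac{8r^3}{3\sqrt{2\pi}},
\]
while $E\{Z^2\min(1,r^2/Z^2)\}\le r^2$. Hence
\[
b\sim\frac{4r}{3\sqrt{2\pi}},\qquad \frac{1-\eff}{\eff}\sim\frac{2r^3}{3\sqrt{2\pi}},
\]
and $b^3\eff/(1-\eff)\to16/(9\pi)$. The indicator function and each $w_r$ are almost everywhere limits of smooth, even, compactly supported weights that equal one near zero and are nonincreasing in $|z|$. Such weights satisfy (C2), and their values of $b$ and $\eff$ converge by dominated convergence. \hfill$\square$

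\bigskip
\noindent\textbf{Proof of Theorem \ref{th:frontier}:}
(i) Fix any $\sigma_0$. For $0<d\le1$, the event that $X_1\in[1,2]$ and $X_2,\dots,X_{n-m}\in[X_1,X_1+d]$ has probability at least $cd^{n-m-1}$. On it $\hs\le Kd$ and $\hm\ge1-Kd$. Take $d=1/(3Kt)$ with $t$ large.

(ii) The stated value of $\phi$ makes (\ref{normal}) equal to the given $b$. The number of degrees of freedom then follows from Theorem \ref{th:exact}. Suppose that $n-m=\lfloor nb\rfloor+1$ observations lie in $[x,x+L]$. By Lemma \ref{lem:min}, $\hs\le KL$. Since $m<n(1-b)\le nb$, the set $S$ in (\ref{S}) contains one of these observations. Hence $|\hm-x|\le(1+RK)L$.

(iii) Let $H_*$ be (\ref{H}) with $E\bar w$ in place of $\bar w$, and let $g_*$ be the true normal density. By H\"older's inequality and the inequality between the geometric and arithmetic means,
\[
\Big(\int g_{\mu,\sigma}^\beta g_*\Big)^\phi
\le\frac{\beta}{1+\beta}\Big(\int g_{\mu,\sigma}^{1+\beta}\Big)^\phi+\frac1{1+\beta}\Big(\int g_*^{1+\beta}\Big)^\phi ,
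\]
with equality if and only if $g_{\mu,\sigma}=g_*$. So the continuous function $H_*$ has its unique minimum at the true parameter, and this minimum is negative.

The function $w$ has bounded variation, so the Glivenko--Cantelli theorem gives $\sup_{\mu,\sigma}|\bar w-E\bar w|\to0$ almost surely. Eventually, therefore, the minimum of $H$ is below a fixed $-c<0$. Each minimizer then lies in the set where $\sigma^{-\beta\phi}\ge c$ and $E\bar w\ge b/2$. This is a fixed compact subset of $\mathbb R\times(0,\infty)$, on which $H\to H_*$ uniformly. Consistency follows.

The estimator solves $\sum\psi((X_i-\hm)/\hs)=0$, where $\psi(z)=ze^{-\beta z^2/2}$. This function is odd and smooth with bounded derivative, and the data are symmetric about the true $\mu$. In this situation a consistent scale estimate does not affect the first order expansion of the location M-estimator \citep[Section 5.4]{vdV}. At the true $(\mu,\sigma)$,
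\[
\sqrt n(\hm-\mu)=\frac{\sigma}{E\psi'(Z)}\,\frac1{\sqrt n}\sum_{i=1}^n\psi\Big(\frac{X_i-\mu}{\sigma}\Big)+o_p(1).
\]
The leading term does not involve $\phi$, and the same argument applies to the MDPDE. This proves the assertion under the null hypothesis, and contiguity extends it to local alternatives. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:tuning}:}
(i) On a compact subset of $(0,\infty)$ the bounds in (C2) are uniform in $\beta$, and $b(\beta)$ is bounded away from zero. So the constants in Lemmas \ref{lem:root} and \ref{lem:collapse} can be chosen independently of $\beta$. Use (\ref{kd}) with $b^*$ in place of $b$. Then $k-nb(\beta)\ge n/\log t+A$ for every $\beta$ in the set. On the samples of Lemma \ref{lem:collapse}, all roots for all these $\beta$ therefore have $\mu/\sigma>t$. The probability of these samples is bounded below as in the proof of Theorem \ref{th:main}.

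(ii) Let $T_n^P$ be the pilot statistic and let $n\ge4\tau(\beta_P)$. Comparing the values of (\ref{wj}) at $\widehat\beta$ and at $\beta_P$ gives $\|\widehat{\boldsymbol\theta}_{\widehat\beta}-\widehat{\boldsymbol\theta}_{\beta_P}\|\le\hs_{\beta_P}/2$. Hence
\[
(2|T_n^P|-1)/3\le|T_n|\le2|T_n^P|+1 .
\]
For $t\ge3$ it follows that $P_0(|T_n^P|>2t)\le P_0(|T_n|>t)\le P_0(|T_n^P|>t/3)$. Now apply Theorem \ref{th:main} to $T_n^P$. Multiplying $t$ by a constant changes the main term in (\ref{main}) by $O(n)$. \hfill$\square$

\end{document}
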